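# Anti-Sparse Errors and Universality of Consistent Basis Pursuit in Quantized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Consistent Basis Pursuit (CoBP) can tell a Bernoulli sensing matrix from a Gaussian one. We consider a fixed signal of $\mathbb R^N$, not necessarily sparse, observed through $M$ dithered measurements quantized at resolution $\delta$. We first prove that the CoBP error $h$ is automatically anti-sparse: over a wide range of accuracies, $\|h\|_\infty^2\lesssim\frac{\delta\log N}{M}\|h\|_2$. We deduce that the CoBP estimate is, to first order, a deterministic soft thresholding of the signal, at an explicit level shared by Gaussian and all bounded symmetric ensembles. For a $K$-sparse signal with large enough entries, the error is asymptotic to $\frac{2\sqrt{2\pi}}{3}\,\delta K\log(N/K)/M$. This universality holds when $K/\log\log N\to\infty$, and it fails for Bernoulli matrices when $K\le\log\log N$.

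## 1. Introduction

Compressed Sensing (CS) estimates a low-complexity signal $x_0\in\mathbb R^N$ from $M$ random linear observations. A digital sensor must quantize these observations. It is then natural to look for the vector of least $\ell_1$-norm that reproduces the quantized data, which is the principle of Consistent Basis Pursuit (CoBP).

Moshtaghpour, Jacques, Cambareri, Degraux and De Vleeschouwer [1] bounded the CoBP error by $O(M^{-1/4})$ for Gaussian matrices. For other matrices their argument, based on [2], needs the error to be *anti-sparse*, that is, to lie in
$$\mathcal A_{K_0}:=\{u\in\mathbb R^N:\ K_0\|u\|_\infty^2\le\|u\|_2^2\}$$
for a large $K_0$. Lacking this property, they add an $\ell_\infty$ constraint and obtain an error floor proportional to $\|x_0\|_\infty$, reminiscent of [3]. Their simulations also separate Bernoulli from Gaussian sensing at low sparsity levels. This raises two questions. *Is the CoBP error anti-sparse by itself? And which feature of the signal decides whether the two ensembles behave alike?*

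Later works showed that dithering removes the floor [4–6], with a rate $M^{-1/3}$ on $\ell_1$-balls, up to logarithms [6]. Projected gradient descent reaches the rate $K/M$ on sparse signals, again up to logarithms [7]. Instance-optimal bounds are known for Gaussian 1-bit CS [8], and fast rates for $\ell_\infty$-regression under uniform noise [9]. These bounds involve unspecified constants and do not describe the error vector, so they answer neither question.

Sharp constants have been found for a related classifier under Gaussian design [10]. Universality is known for CS phase transitions [11, 12], for regularized regression with $M$ proportional to $N$ [13], and for the optimal value of some random linear programs [14]. We know of no such result for CoBP.

We show here that the CoBP error is anti-sparse at the optimal level (Prop. 1). This allows us to identify the estimate itself, to first order and independently of the ensemble (Prop. 2). The relevant feature of the signal is its effective sparsity, whatever the size of its largest entry, and the transition occurs at the scale $\log\log N$ (Prop. 3). The route from $\ell_\infty$ bounds to universality is known [13]. The difficulty is to obtain such bounds for a linear program, which has no curvature and may have many solutions. Our main tool (Lemma 4) extracts the missing curvature from the dithering.

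Sec. 2 fixes the model and Sec. 3 collects estimates on consistent vectors and dual certificates. Sec. 4 proves anti-sparsity, and Sec. 5 compares the ensembles.

*Conventions:* We fix $\eta\in(0,1)$, assume $M\le N^{1/\eta}$ with $N$ large, and write $L:=\log N$. The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $\eta$ and on the law of the matrix entries. We write $t_+=\max(t,0)$, $u_T$ for the vector $u$ set to zero outside $T$, and $e_j$ for the canonical basis vectors. "W.h.p." means with probability tending to one as $N\to\infty$, and $o_P,O_P$ denote orders in probability.

## 2. Quantized Compressed Sensing of Arbitrary Signals

### 2.1 Signal Model

The signal $x_0$ is deterministic. For $\theta>0$, let $\mathcal S_\theta(t)=\operatorname{sign}(t)(|t|-\theta)_+$ act componentwise, and set
$$v_\theta:=x_0-\mathcal S_\theta(x_0),\qquad K_\theta:=\frac{\|v_\theta\|_2^2}{\theta^2}=\sum_j\min\Big(1,\frac{x_{0,j}^2}{\theta^2}\Big).$$
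This *effective sparsity* is classical in denoising [15]. If $x_0$ has $K$ nonzero entries, all of modulus at least $\theta$, then $K_\theta=K$.

The vector $\mathcal S_\theta(x_0)$ has at most $K_\theta$ nonzero entries, and $v_\theta/\theta$ is a subgradient of the $\ell_1$-norm at that point. Hence $G_\theta(w):=\|\mathcal S_\theta(x_0)+w\|_1-\|\mathcal S_\theta(x_0)\|_1$ satisfies
$$G_\theta(w)\ge\langle v_\theta,w\rangle/\theta,\qquad \|w\|_1\le G_\theta(w)+2\sqrt{K_\theta}\,\|w\|_2.\tag{1}$$

### 2.2 Quantized Observations

As in [1], we observe
$$q=\mathcal Q(\Phi x_0+\xi),\qquad \mathcal Q(t)=\delta\big(\lfloor t/\delta\rfloor+\tfrac12\big),$$
where the known dithering $\xi$ is uniform on $[-\delta/2,\delta/2]^M$ and independent of $\Phi$. The matrix $\Phi$ has rows $\phi_i$ and i.i.d. entries distributed as a symmetric variable $\varphi$ of unit variance. We assume that $\varphi$ is **Gaussian or bounded**, which covers the Bernoulli and uniform laws. By scaling, we take $\delta=1$ in all lemmas and proofs.

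The vector $n:=q-\Phi x_0-\xi$ is then uniform on $[-\frac12,\frac12]^M$ and independent of $\Phi$. We set
$$s_i:=\tfrac12-|n_i|,\qquad X_i:=-\operatorname{sign}(n_i)\,\phi_i.$$
The slacks $s_i$ are uniform on $[0,\frac12]$. The $X_i$ are distributed as the rows of $\Phi$ and are independent of $n$.

### 2.3 Consistent Basis Pursuit

We study the program
$$x^*\in\operatorname*{argmin}_{u\in\mathbb R^N}\|u\|_1\quad\text{s.t.}\quad\|\Phi u+\xi-q\|_\infty\le\delta/2,\tag{CoBP}$$
in the form also used in [16, 17]. The versions in [1] add $\|u\|_2\le1$ and possibly $\|u\|_\infty\le\lambda$. These constraints change nothing when the solutions above satisfy them, a point we return to in Sec. 5.3.

We call $h$ *feasible* if $\|n-\Phi h\|_\infty\le\frac12$, that is, if
$$s_i-1\le\langle X_i,h\rangle\le s_i\quad\text{for all }i.\tag{2}$$
The feasible set is convex and contains $0$. By linear programming duality, each solution $x^*=x_0+h$ has a *certificate* $y\in\mathbb R^M$ such that
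$$\Phi^Ty\in\partial\|\cdot\|_1(x^*),\qquad\langle y,n-\Phi h\rangle=\tfrac12\|y\|_1.\tag{3}$$

## 3. Consistent Vectors and Their Certificates

We use two standard tools.

*Moments.* For $p\ge2$, let $\|y\|_{(p)}:=\|\langle y,a\rangle\|_{L^p}$, where $a$ is distributed as a column of $\Phi$. In the Gaussian case, $\|y\|_{(p)}\asymp\sqrt p\,\|y\|_2$. In the bounded case, the contraction principle [18, Sec. 4.2] and Hitczenko's estimate [19] give
$$\|y\|_{(p)}\asymp\sum_{i\le p}y_i^\downarrow+\sqrt p\,\Big(\sum_{i>p}(y_i^\downarrow)^2\Big)^{1/2},$$
with $y^\downarrow$ the decreasing rearrangement of $(|y_i|)$. Therefore
$$\|y\|_2\le\|y\|_{(p)}\le\|y\|_{(2p)}\le C\|y\|_{(p)},\qquad\sum_i|y_iu_i|\le C\|y\|_{(p)}\Big(\frac{\|u\|_2}{\sqrt p}+\|u\|_\infty\Big),\tag{4}$$
and the term $\|u\|_\infty$ can be dropped in the Gaussian case. Symmetrization and contraction [18, Lemma 4.6] also give
$$\|\langle y,\omega\rangle\|_{L^p}\le C\|y\|_{(p)}\tag{5}$$
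if the $\omega_i$ are independent and either centered with $|\omega_i|\le1$, or symmetric with $\mathbb P(|\omega_i|>u)\le2\,\mathbb P(|\varphi|>u)$ for all $u>0$.

*Rounding (Maurey's method).* Given $u\in\mathbb R^d$ and $\Delta>0$, round each $u_j$ independently and without bias to an adjacent point $\tilde u_j$ of $\Delta\mathbb Z$. Then
$$|\tilde u_j-u_j|\le\Delta,\qquad\mathbb E|\tilde u_j|=|u_j|,\qquad\operatorname{Var}\tilde u_j\le\Delta|u_j|.\tag{6}$$
At most $(2d+1)^{S/\Delta}$ points of $\Delta\mathbb Z^d$ have $\ell_1$-norm at most $S$.

Below, $\rho>0$ is a length scale, $k:=M\rho$, and $v$ is a fixed vector with $\|v\|_2\le2\rho$. The first lemma applies the small-ball method [20] to the rows with small slack, which are also the rows exploited in [9].

**Lemma 1.** *Let $\rho\le1$ and $k\ge L$. With probability at least $1-2e^{-ck}$, every feasible $h$ with $\|h\|_2\ge\rho/2$ satisfies $\|h+v\|_1\ge c\sqrt{k/L}\,\|h\|_2$.*

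*Proof.* If the inequality fails with constant $\epsilon$, scaling $h$ down gives a feasible element of
$$\mathcal T:=\{u:\ \|u\|_2=\rho/2,\ \|u+\lambda v\|_1\le\epsilon\rho\sqrt{k/L}\ \text{ for some }\lambda\in[0,1]\}.$$
With probability at least $1-e^{-k/32}$, the set $I=\{i:s_i\le\rho/8\}$ has $m\ge k/8$ elements. Condition on $n$ and let $f(t)=\min(1,(8t/\rho-1)_+)$. The Paley–Zygmund inequality gives $\mathbb Ef(\langle X_i,u\rangle)\ge c'>0$ on $\mathcal T$. By symmetrization and contraction,
$$\mathbb E\sup_{u\in\mathcal T}\frac1m\sum_{i\in I}\big[\mathbb Ef(\langle X_i,u\rangle)-f(\langle X_i,u\rangle)\big]\le\frac{C}{\rho\sqrt m}\Big(\epsilon\rho\sqrt{k/L}\,\sqrt L+\|v\|_2\Big)\le\frac{c'}2$$
for small $\epsilon$. By the bounded differences inequality, with probability at least $1-e^{-cm}$, every $u\in\mathcal T$ has $\langle X_i,u\rangle>\rho/8$ for some $i\in I$. Such a $u$ violates (2). ∎

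For a column index $j$ and $b\ge0$, define
$$U_i:=1+|\langle\phi_i,v\rangle|/\rho+3|\Phi_{ij}|,\qquad U_i^b:=U_i\,\mathbf 1\{U_i>b,\ s_i\le\rho U_i\}.$$

**Lemma 2.**

*(i) With probability at least $1-N^{-2}$, $\|U^b\|_2^2\le C(ke^{-cb^2}+L)$ for all $j$.*

*(ii) If $\varphi$ is bounded and $u>0$, then with probability at least $1-Cke^{-cu^2}$, $\|U^0\|_\infty\le u$ for all $j$.*

*(iii) If $|d_i|\le\rho(U_i-1)$ for all $i$ and $\langle y,n+d\rangle\ge\frac12\|y\|_1$, then $\|y\|_1\le\|U^0\|_2\|y\|_2$.*

*Proof.* The $U_i$ are independent, uniformly sub-Gaussian and independent of $n$, and $\mathbb P(s_i\le\rho U_i\mid U_i)\le2\rho U_i$. For a small constant $\lambda$, this gives $\mathbb E\exp(\lambda(U_i^b)^2)\le1+C\rho e^{-cb^2}$. Markov's inequality and a union bound over $j$ prove (i).

In the bounded case, $U_i\le U_i':=C+|\langle\phi_i,v\rangle|/\rho$ for all $j$. So (ii) fails with probability at most $2k\,\mathbb E[U_1'\mathbf 1\{U_1'>u\}]$.

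The hypotheses of (iii) give $\rho\|y\|_1\le\sum_i|y_i|(\rho U_i-s_i)\le\rho\sum_i|y_i|U_i^0$, and we conclude by Cauchy–Schwarz. ∎

The next lemma is a version of the $\ell_1$-quotient property [21], restricted to compressible vectors and with a sharp constant.

**Lemma 3.** *Let $1\le k\le N^{1-\eta}$. With probability at least $1-2N^{-2}$, the following holds for every $B$ obtained by zeroing at most one column of $\Phi$, and every $y$ with $\|y\|_1\le\sqrt{kL}\,\|y\|_2$ and $\|B^Ty\|_\infty\le1$.*

*(i) $\|y\|_{(3L)}\le C$.*

*(ii) For $\epsilon\in(0,1)$ and $N\ge N_0(\epsilon)$, we have $y=y'+y''$ with $\|y'\|_1\le C_\epsilon$ and $\|y''\|_2\le(1+\epsilon)/\sqrt{2\log(N/k)}$. In the Gaussian case, $y'=0$.*

*Proof.* Let $a$ be an independent column. We first show that
$$\mathbb P_a\big(\langle y,a\rangle>\|B^Ty\|_\infty+2\|y\|_2/L\big)\le kL^9/N\tag{7}$$
whenever $\|y\|_1\le\sqrt{kL}\,\|y\|_2$. By homogeneity, take $\|y\|_2=1$.

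With probability at least $1-N^{-2}$, all entries of $\Phi$ are at most $C\sqrt L$ in modulus, and the same holds for $a$. Round $y$ with $\Delta=L^{-6}k^{-1/2}$. For any $u$ with $\|u\|_\infty\le C\sqrt L$, (6) and Bernstein's inequality give $\mathbb P(|\langle\tilde y-y,u\rangle|>1/L)\le2e^{-L^2}$. By Fubini's theorem and Markov's inequality, some realization therefore satisfies
$$\|\tilde y\|_1\le2\sqrt{kL},\qquad\|B^T(\tilde y-y)\|_\infty\le1/L,\qquad\mathbb P_a\big(|\langle\tilde y-y,a\rangle|>1/L\big)\le1/N.$$
At most $e^{kL^8}$ grid points obey the first bound. For each of them and each $B$, the probability that $\|B^T\tilde y\|_\infty$ is below the upper $(2kL^8/N)$-quantile of $\langle\tilde y,a\rangle$ is at most $(1-2kL^8/N)^{N-1}$. A union bound proves (7).

By (4) and Paley–Zygmund, $\mathbb P_a(\langle y,a\rangle\ge\frac12\|y\|_{(p)})\ge C^{-p}$. For $p=cL$ with $c$ small, this exceeds $kL^9/N$. Then (7) gives $\frac12\|y\|_{(p)}\le1+2\|y\|_{(p)}/L$, and (i) follows from (4). With $\ell=\log(N/k)\ge\eta L$, we now have
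$$\mathbb P_a\big(\langle y,a\rangle>1+C/L\big)\le L^9e^{-\ell}.\tag{8}$$
This proves (ii) in the Gaussian case.

In the bounded case, let $y'$ retain the $\lceil DL\rceil$ largest entries of $y$, where $D\ge1$. By (i) and (4), $\|y'\|_1\le C\sqrt D$, so $\|y''\|_\infty\le C/(\sqrt DL)$. We use Kolmogorov's converse inequality [18, Lemma 8.1]: a sum of independent centered variables bounded by $m$, with total variance $\sigma^2$, exceeds $t$ with probability at least $e^{-(1+\epsilon)t^2/2\sigma^2}$, provided $t/\sigma$ and $\sigma^2/(tm)$ are large enough in terms of $\epsilon$.

If $\|y''\|_2>\sigma:=(1+\epsilon)/\sqrt{2\ell}$, apply this to $\sigma\langle y'',a\rangle/\|y''\|_2$ with $D$ large. Since $\langle y',a\rangle$ is symmetric and independent of $\langle y'',a\rangle$, the probability in (8) is at least $\frac12e^{-(1+o(1))\ell/(1+\epsilon)}$. This is a contradiction. ∎

## 4. Anti-Sparsity of the Reconstruction Error

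As in leave-one-out arguments [22], we isolate one column of $\Phi$. Pinning the corresponding error coordinate at $t$ replaces $n$ by $z=n+ta$, where $a$ is that column up to sign. Because $n$ is uniform, $z_i$ reveals information on $a_i$ only near the two ends of the quantization bin. Convexity then lets us transport this information towards the interior.

### 4.1 Curvature from Dithering

**Lemma 4.** *Let $b\ge1$ satisfy $\mathbb E[\varphi^2\mathbf 1\{|\varphi|\le b\}]\ge\frac12$, and let $0<bt\le R\le1/(40b^2)$. Let $a$ be distributed as a column of $\Phi$, independently of $n$, and set $z=n+ta$. There is a random vector $\gamma$ such that, almost surely,*
$$|z_i-\gamma_i|\le|z_i|\ \text{ for all }i,\qquad|z_i-\gamma_i|\le\tfrac12-R+t|a_i|\ \text{ if }|a_i|\le b,\tag{9}$$
*and with the following property. Fix a proper convex $V:\mathbb R^M\to[0,\infty]$, $\Lambda\ge1$ and $p\ge2$. With probability at least $1-e^{-p}$, every $y\in\partial V(z)$ with $\|y\|_{(p)}\le\Lambda$ and $\langle y,a\rangle\le1$ satisfies*
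$$\langle y,\gamma\rangle\le Cb\Lambda R^2/t.$$

*Proof. Step 1: a monotone map.* Let $V^*$ be the convex conjugate of $V$, and set
$$W(u)=\sup\{\langle y,u\rangle-V^*(y):\ \|y\|_{(p)}\le\Lambda\}.$$
This function is finite and convex. Its subgradient $Y(u)$ of least Euclidean norm satisfies
$$\|Y(u)\|_{(p)}\le\Lambda,\qquad\langle Y(u)-Y(u'),u-u'\rangle\ge0.$$
Any $y$ as in the statement attains the supremum at $u=z$, so it belongs to $\partial W(z)$. Since $z$ has a density, $W$ is almost surely differentiable at $z$, and then $y=Y(z)$.

*Step 2: large entries.* Let $\bar a_i=a_i\mathbf 1\{|a_i|\le b\}$ and $z'=n+t\bar a$. By monotonicity, $\langle Y(z),\bar a-a\rangle\le\langle Y(z'),\bar a-a\rangle$. If $|a_i|>b$ then $z_i'=n_i$, and the density of $z_i'$ is at least $\frac12$ on $[-\frac12,\frac12]$. Given $z'$, the variables $a_i-\bar a_i$ are thus independent and symmetric, with tails at most twice those of $\varphi$. By (5),
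$$\big\|\langle Y(z),\bar a-a\rangle_+\big\|_{L^p}\le C\Lambda.\tag{10}$$

We now condition on $J=\{i:|a_i|>b\}$ and on $(n_i,a_i)_{i\in J}$. The vectors $\psi_\Delta(z)$, $\omega$ and $\gamma$ defined below are set to zero on $J$. The remaining $a_i$ are copies of a symmetric variable $\alpha$ with $|\alpha|\le b$ and $\mathbb E\alpha^2\ge\frac12$.

*Step 3: the ends of the bin.* For $x>0$, put
$$f(x)=\mathbb P(t\alpha\ge x-\tfrac12),\qquad g(x)=\mathbb E\big[\alpha\,\mathbf 1\{t\alpha\ge x-\tfrac12\}\big].$$
Then $f$ is the density of $z_i$ on $(0,\infty)$ and is nonincreasing. Moreover $0\le g\le bf$, $g$ vanishes outside $[\frac12-bt,\frac12+bt]$, and $\int_{1/2}^\infty g=t\,\mathbb E\alpha_+^2\ge t/4$.

For $0\le\Delta\le2R$, let $\psi_\Delta$ be the odd function equal to $g(x+\Delta)/f(x)$ for $x>0$, with $0/0=0$. We have $|\psi_\Delta|\le b$ and $\psi_0(z_i)=\mathbb E[a_i\mid z_i]$. Applying (5) conditionally on $z$,
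$$\big\|\langle Y(z),\psi_0(z)-\bar a\rangle\big\|_{L^p}\le Cb\Lambda.\tag{11}$$

*Step 4: transport.* Fix $\Delta\in(0,2R]$. Given $z$, draw independent $\omega_i\in\{-1,0,1\}$ with
$$\mathbb P(\omega_i=\operatorname{sign}z_i\mid z)=\frac{|\psi_0(z_i)|}{2b},\qquad\mathbb P(\omega_i=-\operatorname{sign}z_i\mid z)=\frac{|\psi_\Delta(z_i)|}{2b},$$
and let $z''=z-\Delta\omega/2$. If $\omega_i\ne0$ then $|z_i|\ge\frac12-3R$, so $z_i''$ has the sign of $z_i$.

At any $x>0$, the events $\{z_i''\in dx,\ \omega_i=1\}$ and $\{z_i''\in dx,\ \omega_i=-1\}$ both have density $g(x+\Delta/2)/2b$. The situation is symmetric for $x<0$. Given $z''$, the $\omega_i$ are therefore independent and symmetric.

Monotonicity gives $\langle Y(z),\omega\rangle\ge\langle Y(z''),\omega\rangle$. Since $2b\,\mathbb E[\omega\mid z]=\psi_0(z)-\psi_\Delta(z)$,
$$\frac1{2b}\langle Y(z),\psi_\Delta(z)-\psi_0(z)\rangle\le\big\langle Y(z),\omega-\mathbb E[\omega\mid z]\big\rangle-\langle Y(z''),\omega\rangle.$$
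We bound the two terms by (5), conditioning on $z$ and on $z''$ respectively. Together with (10) and (11), this gives
$$\big\|\langle Y(z),\psi_\Delta(z)-a\rangle_+\big\|_{L^p}\le Cb\Lambda\qquad\text{for all }\Delta\in[0,2R].\tag{12}$$

*Step 5: averaging.* For $i\notin J$, set $\gamma_i=\Gamma(z_i)$, where
$$\Gamma:=\frac{4R}t\int_0^{2R}\psi_\Delta\,d\Delta+2bR\,\psi_0.$$
The total weight of this combination is at most $10R^2/t$. So (12), Minkowski's inequality and Markov's inequality give the bound on $\langle y,\gamma\rangle$.

It remains to check (9). The odd function $\Gamma$ vanishes on $[0,\frac14]$ and satisfies $0\le\Gamma\le10b^2R\le\frac14$ on $[0,\infty)$. For $x\in[\frac12-R,\frac12]$, we have $\Gamma(x)\ge\frac{4R}t\int_{1/2}^\infty g\ge R$. For $x>\frac12$ with $f(x)>0$, we have $\psi_0(x)\ge\mathbb E[\alpha\mid\alpha>0]\ge1/(2b)$, so again $\Gamma(x)\ge R$. Since $|z_i|\le\frac12+t|a_i|$, (9) follows. ∎

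### 4.2 Entrywise Error of CoBP

**Proposition 1 (Anti-sparsity).** *Let $x_0\in\mathbb R^N$ be arbitrary and let $K_1\ge C\log\log N$. With probability at least $1-C/N-Ce^{-cK_1}$, the error $h=x^*-x_0$ of every CoBP solution satisfies*
$$K_1\frac{\delta L}M\le\|h\|_2\le\delta\min\Big(c,\frac{N^{1-\eta}}M\Big)\quad\Longrightarrow\quad\|h\|_\infty^2\le C\,\frac{\delta L}M\,\|h\|_2.$$
*The conclusion means that $h\in\mathcal A_{K_0}$ for $K_0=M\|h\|_2/(C\delta L)$. In the Gaussian case, the lower bound on $\|h\|_2$ and the term $Ce^{-cK_1}$ can be removed.*

*Proof.* Consider the $O(L)$ scales $\rho=2^{-l}\min(c,N^{1-\eta}/M)$, $l\ge0$, for which $\kappa:=k/L\ge K_1$. Fix one of them and put $t=C_1\rho/\sqrt\kappa$. The constant $C_1$ is chosen below, and $t\le\rho$ once $K_1\ge C_1^2$. We rule out a solution with $\rho/2\le\|h\|_2\le\rho$ and $h_j>t$ for some $j$. The case $h_j<-t$ follows by changing the signs of $x_0$ and $\Phi$.

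*A lower bound.* If $\|x_0\|_2>2\rho$, choose $v=v_\theta$ with $\|v\|_2=2\rho$. Otherwise let $v=x_0$. Set $G=\|x^*\|_1-\|x_0-v\|_1$.

In the first case, (1) with $w=h+v$ gives $G\ge2\rho^2/\theta=\rho\sqrt{K_\theta}$, and then $\|h+v\|_1\le7G$. In the second case, $\|h+v\|_1=G$. By Lemma 1, for a constant $c_1>0$,
$$G\ge c_1\rho\sqrt\kappa.\tag{13}$$

*The pinned program.* Let $a=-\Phi e_j$ and $z=n+ta$, and let $B$ be $\Phi$ with its $j$-th column zeroed. The convex function
$$V(u):=\min\{\|x_0+h'\|_1:\ h_j'=t,\ \|u-Bh'\|_\infty\le\tfrac12\}$$
is independent of $(n,a)$. Since $(t/h_j)h$ is feasible, $V(z)$ is finite and attained at some $\hat h$. Duality provides $y$, $\nu\in\mathbb R$ and $\sigma\in\partial\|\cdot\|_1(x_0+\hat h)$ such that
$$\Phi^Ty=\sigma+\nu e_j,\qquad\langle y,n-\Phi\hat h\rangle=\langle y,z-B\hat h\rangle=\tfrac12\|y\|_1.$$
Thus $\|B^Ty\|_\infty\le1$. Also $y\in\partial V(z)$, because any $h'$ admissible for $V(u)$ has $\langle\sigma,h'-\hat h\rangle=\langle y,B(h'-\hat h)\rangle\ge\langle y,u-z\rangle$. Optimality of $x^*$ gives
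$$0\ge\langle\sigma,h-\hat h\rangle=\tfrac12\|y\|_1-\langle y,n-\Phi h\rangle-\nu(h_j-t)\ge-\nu(h_j-t).$$
Hence $\nu\ge0$ and $\langle y,a\rangle=-\sigma_j-\nu\le1$. Finally,
$$G\le\langle\sigma,\hat h+v\rangle\le\langle y,z+Bv\rangle-\tfrac12\|y\|_1+3\rho.\tag{14}$$

*An upper bound.* Note that $t|a_i|+|(Bv)_i|\le\rho(U_i-1)$. For large $\kappa$, (13) and (14) allow us to apply Lemma 2(iii) with $d=ta+Bv$. With Lemma 2(i), this gives $\|y\|_1\le C\sqrt k\,\|y\|_2$. Lemma 3(i) then yields $\|y\|_{(3L)}\le C$.

Apply Lemma 4 conditionally on $B$, with $p=3L$ and $R=b\rho$. By (9),
$$\big(|z_i-\gamma_i|+|(Bv)_i|-\tfrac12\big)_+\le\rho\,U_i^b,$$
since the left side vanishes if $U_i\le b$ and never exceeds $(\rho U_i-s_i)_+$. Combining (13), (14), (4) and Lemma 2(i),
$$c_1\sqrt\kappa\le3+\frac{\langle y,\gamma\rangle}\rho+\sum_i|y_i|U_i^b\le C\Big(1+\frac{b^3}{C_1}\sqrt\kappa+e^{-cb^2}\sqrt\kappa+\|U^0\|_\infty\Big).\tag{15}$$

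Choose $b$ large, then $C_1$ large. Take the constant $c$ of the statement below $1/(40b^3)$, so that Lemma 4 applies. In the bounded case, Lemma 2(ii) makes $\|U^0\|_\infty$ a sufficiently small multiple of $\sqrt\kappa$, except with probability $CL\kappa e^{-c\kappa}$. Then (15) is impossible for large $\kappa$.

Since $K_1\ge C\log L$, these exceptional probabilities sum over the scales to at most $Ce^{-cK_1}$. The other exceptional events, over all scales and all $j$, have total probability at most $C/N$.

In the Gaussian case the last term of (15) is absent, so $K_1$ can be a constant. For $\|h\|_2\le K_1L/M$, the conclusion then follows from $\|h\|_\infty\le\|h\|_2$. ∎

**Corollary 1.** *Let $C(\log\log N)^2\le K\le N^{1-\eta}$ and $M\ge CKL$. Let $x_0$ be within $\ell_1$-distance $\delta K^{3/2}L/M$ of a $K$-sparse vector. With probability at least $1-C/N-Ce^{-c\sqrt K}$, every CoBP solution satisfies*
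$$\|x^*-x_0\|_\infty\le C\,\delta\sqrt K\,L/M.$$

*Proof.* From $\|x^*\|_1\le\|x_0\|_1$ we get $\|h\|_1\le2\sqrt K\|h\|_2+2K^{3/2}L/M$. Lemma 1, with $v=0$ and $\rho$ a large multiple of $KL/M$, gives $\|h\|_2\le CKL/M$. If $\|h\|_2\le\sqrt KL/M$ we are done. Otherwise apply Prop. 1 with $K_1=\sqrt K$ and with $\eta/2$ in place of $\eta$. ∎

This gains a factor $\sqrt K$ over the Euclidean bound. If we only know that $\|x_0\|_1\le s$, the choice $K=\lceil(sM/(\delta L))^{2/3}\rceil$, when admissible, gives the entrywise error $O\big(s^{1/3}(\delta L/M)^{2/3}\big)$.

## 5. Bernoulli versus Gaussian Sensing

We now let $N\to\infty$, with $x_0$, $M$ and $\delta$ depending on $N$. The threshold $\theta$ and the effective sparsity $K=K_\theta$ are tied by
$$\theta=c_\star\,\frac{\delta\sqrt K\,\log(N/K)}M,\qquad c_\star:=\frac{2\sqrt{2\pi}}3.\tag{16}$$
Since $K_\theta$ is nonincreasing in $\theta$, (16) has at most one solution with $K\le N/e^2$. This equation does not involve the law of $\varphi$.

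**Proposition 2 (Universality).** *Assume (16), $1\le K\le N^{1-\eta}$ and $KL/M\to0$. If $\varphi$ is not Gaussian, assume also that $K/\log\log N\to\infty$. Then, uniformly over the CoBP solutions,*
$$\|x^*-\mathcal S_\theta(x_0)\|_2=o_P(\theta\sqrt K),\qquad\text{and hence}\qquad\|x^*-x_0\|_2=\big(c_\star+o_P(1)\big)\,\frac{\delta K\log(N/K)}M.$$

The proof occupies Secs. 5.1–5.3, where we work under these assumptions and set
$$\ell=\log(N/K),\qquad\rho=\theta\sqrt K=\|v_\theta\|_2,\qquad\bar v=v_\theta/\rho,\qquad c_0=\tfrac23\sqrt{2/\pi}.$$
Then $\rho\to0$, $k=M\rho=c_\star K\ell\to\infty$, $\log(N/k)\sim\ell$, and
$$\sqrt{c_0k}=\tfrac23\sqrt{2\ell K}.\tag{17}$$
The earlier results are used with $\eta/2$ in place of $\eta$.

Let $T$ index the $\lceil K\sqrt L\rceil$ largest entries of $x_0$. It contains the support of $\mathcal S_\theta(x_0)$, and it satisfies $|T|=o(k)$ and $\|\bar v_{T^c}\|_\infty\le|T|^{-1/2}$. For positive constants $r,\lambda,D,A$, define
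$$\mathcal H(r,\lambda,D):=\{u:\ r\le\|u\|_2\le D,\ \|(u+\bar v)_{T^c}\|_1\le\lambda\sqrt K\},$$
$$\mathcal L(u):=\sum_{i\in I}\big(\langle X_i,u\rangle-s_i/\rho\big)_+,\qquad I:=\{i:s_i\le A\rho\}.$$
W.h.p. $|I|\le3Ak$. If $\rho u$ is feasible, then $\mathcal L(u)=0$.

### 5.1 Gaussian Sensing Matrix

We use Gordon's comparison in the form given in [23]. Let $\mathcal U,\mathcal Y$ be compact, let $\psi$ be continuous, and let $X,g,g'$ have independent standard Gaussian entries. Then, for all $t$,
$$\mathbb P\Big(\min_{\mathcal U}\max_{\mathcal Y}\ \langle y,Xu\rangle+\psi(u,y)<t\Big)\le2\,\mathbb P\Big(\min_{\mathcal U}\max_{\mathcal Y}\ \|u\|_2\langle g',y\rangle+\|y\|_2\langle g,u\rangle+\psi(u,y)\le t\Big).$$

**Lemma 5.** *Let $\varphi$ be Gaussian and $\lambda<\frac23r^{3/2}$. There are constants $A,\tau>0$, depending on $r$ and $\lambda$, such that w.h.p. $\mathcal L\ge\tau k$ on $\mathcal H(r,\lambda,D)$.*

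*Proof.* We have $\mathcal L(u)=\max_{y\in[0,1]^I}\sum_iy_i(\langle X_i,u\rangle-s_i/\rho)$, so the comparison applies conditionally on $n$. For $u\in\mathcal H(r,\lambda,D)$,
$$|\langle g,u\rangle|\le\lambda\sqrt{2\ell K}+|\langle g,\bar v\rangle|+(D+1)\big(\|g_T\|_2+\|\mathcal S_{\sqrt{2\ell}}(g)\|_2\big)=:Z.$$
Since $\mathbb E\|\mathcal S_{\sqrt{2\ell}}(g)\|_2^2\le CNe^{-\ell}=CK$, (17) gives $Z=(\frac32\lambda+o_P(1))\sqrt{c_0k}$.

Choose $y_i=\min(1,(rg_i'-s_i/\rho)_+/A)$. Then $\langle g',y\rangle\ge0$, and the auxiliary min-max is at least $\|y\|_2(A\|y\|_2-Z)$. By Chebyshev's inequality,
$$\frac{A^2\|y\|_2^2}k\ \longrightarrow\ 2\int_0^A\mathbb E\min\big(A,(rg_1'-s)_+\big)^2\,ds$$
in probability. As $A\to\infty$, this limit increases to $\frac23r^3\,\mathbb E(g_1')_+^3=c_0r^3>\frac94\lambda^2c_0$. A large $A$ therefore gives the result. ∎

### 5.2 Non-Gaussian Sensing Matrix

On anti-sparse vectors, Lemma 5 can be transferred by Lindeberg's replacement method, applied to a free energy as in [24].

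**Lemma 6.** *Let $\varphi$ be bounded, $\lambda<\frac23r^{3/2}$ and $\epsilon_N\to0$. W.h.p., there is no $u\in\mathcal H(r,\lambda,D)$ such that $\rho u$ is feasible, $\|u+\bar v\|_1\le D\sqrt K$ and $\|u\|_\infty\le\epsilon_N$.*

*Proof.* Here constants may depend on $r,\lambda,D$. Pick $r'<r$ and $\lambda'>\lambda$ with $\lambda'<\frac23(r')^{3/2}$. Take $A,\tau$ from Lemma 5 for $\mathcal H'=\mathcal H(r',\lambda',D+1)$, and condition on $n$ with $|I|\le3Ak$.

*Discretization.* For a small constant $\epsilon$, let $\Delta=\epsilon/\sqrt K$ and
$$\mathcal N:=\{u\in\mathcal H':\ u+\bar v\in\Delta\mathbb Z^N,\ \|u+\bar v\|_1\le(D+1)\sqrt K,\ \|u\|_\infty\le\epsilon_N+\Delta\}.$$
Then $|\mathcal N|\le e^{O(k)}$, and $\|u\|_3\to0$ uniformly on $\mathcal N$.

Given $u$ as in the statement, round $u+\bar v$ to $\tilde u+\bar v$. By (6), the variances sum to at most $\epsilon D$. This bounds $\mathbb E\|\tilde u-u\|_2^2$, as well as the variances of $\|\tilde u+\bar v\|_1$ and $\|(\tilde u+\bar v)_{T^c}\|_1$. Since $\mathcal L(u)=0$ and $\varphi$ is bounded, we also have $\mathbb E\mathcal L(\tilde u)\le C|I|\sqrt{\epsilon D}$. For small $\epsilon$, some realization thus satisfies $\tilde u\in\mathcal N$ and $\mathcal L(\tilde u)\le\tau k/4$. It suffices to show that $\min_{\mathcal N}\mathcal L>\tau k/4$ w.h.p.

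*Smoothing.* Let $f(t)=(1+e^{\beta t})^{-1}$, so that $\frac12e^{-\beta t_+}\le f(t)\le e^{-\beta t_+}$, and set
$$F:=-\frac1{\beta k}\log\sum_{u\in\mathcal N}\prod_{i\in I}f\big(\langle X_i,u\rangle-s_i/\rho\big).$$
For a large constant $\beta$, we have $|F-\min_{\mathcal N}\mathcal L/k|\le\tau/4$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $\tau/2$ and to $0$ above $3\tau/4$. By Lemma 5, $\mathbb E\chi(F)\to0$ for Gaussian entries. We need the same limit for $\varphi$.

*Replacement.* As a function of the row $X_i$, $F$ equals a constant minus $(\beta k)^{-1}\log\int f\,d\mu$. Here $f$ is evaluated at $\langle X_i,u\rangle-s_i/\rho$, and $\mu$ is a probability measure on $\mathcal N$ determined by the other rows. The first three derivatives of $f$ are bounded in modulus by $Cf$. Hölder's and Jensen's inequalities give
$$\Big|\frac{\partial^3\chi(F)}{\partial X_{ij}^3}\Big|\le\frac Ck\,\frac{\int|u_j|^3f\,d\mu}{\int f\,d\mu}\le\frac Ck\int|u_j|^3d\mu\,\int\big(1+e^{\beta\langle X_i,u\rangle}\big)d\mu.$$

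Replace the entries by Gaussian ones, one at a time and row after row. The first two moments agree, all entries are sub-Gaussian, and $\|u\|_2\le D+1$. By Taylor's formula, replacing $X_{ij}$ changes $\mathbb E\chi(F)$ by at most $Ck^{-1}\mathbb E\int|u_j|^3d\mu$. Since $\mu$ does not depend on $j$, the total change is at most $C|I|k^{-1}\max_{\mathcal N}\|u\|_3^3$, which tends to $0$. ∎

### 5.3 Identification of the Estimate

*Proof of Proposition 2.* Write $h=x^*-x_0$, $u=h/\rho$ and $G=G_\theta(h+v_\theta)$. The value $G$ is the same for all solutions.

*Step 1: the optimal value.* We show that
$$G\le\big(\tfrac23+o_P(1)\big)\rho\sqrt K.\tag{18}$$
We may assume $G\ge0$. Let $y$ be the certificate in (3), $d=\Phi v_\theta$ and $\zeta_i=(|n_i+d_i|-\frac12)_+$. Then
$$G\le\langle\Phi^Ty,h+v_\theta\rangle=\langle y,n+d\rangle-\tfrac12\|y\|_1\le\sum_i|y_i|\zeta_i.$$
By Lemma 2(i) and (iii), $\|y\|_1\le\sqrt{kL}\,\|y\|_2$ w.h.p. For any fixed $\epsilon\in(0,1)$, Lemma 3(ii) then gives
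$$G\le C_\epsilon\|\zeta\|_\infty+\frac{(1+\epsilon)\|\zeta\|_2}{\sqrt{2\log(N/k)}},$$
without the first term in the Gaussian case. In the bounded case, $\zeta_i\le\rho U_i^0$, so Lemma 2(ii) gives $\|\zeta\|_\infty=O_P(\rho\sqrt{\log k})$. This is $o_P(\rho\sqrt K)$ because $K/\log L\to\infty$.

Next, $\mathbb E[\zeta_i^2\mid d_i]=\frac13\big(|d_i|^3-(|d_i|-1)_+^3\big)$. The variable $d_i/\rho$ is uniformly sub-Gaussian. It is standard normal in the Gaussian case, and asymptotically so otherwise, since $\|\bar v\|_\infty\le K^{-1/2}\to0$. The third absolute moment of a standard normal variable is $3c_0$, so $\mathbb E\|\zeta\|_2^2\sim c_0k\rho^2$. Also $\operatorname{Var}\|\zeta\|_2^2\le M\,\mathbb E|d_1|^5\le Ck\rho^4$. Hence $\|\zeta\|_2=(1+o_P(1))\rho\sqrt{c_0k}$, and (17) gives (18).

*Step 2: a priori bounds.* By (1) and (18), w.h.p. $\|h+v_\theta\|_1\le\sqrt K(3\rho+2\|h\|_2)$. Apply Lemma 1 at a scale equal to a large multiple of $\rho$. It gives a constant $D$ such that, w.h.p., all solutions satisfy
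$$\|u\|_2\le D,\qquad\|u+\bar v\|_1\le D\sqrt K.\tag{19}$$
In the bounded case, apply Prop. 1 with $K_1=\sqrt{K\log L}$. Since $L/M\asymp\rho/K$, w.h.p. all solutions satisfy $\|u\|_\infty\le C\sqrt{(\log L)/K}\to0$.

*Step 3: conclusion.* Use Lemma 5 or Lemma 6 for $r$ in a finite grid of mesh $\epsilon$ in $(0,D]$, with $\lambda=\frac23(1-\epsilon)r^{3/2}$. As $\epsilon$ is arbitrary,
$$\|(u+\bar v)_{T^c}\|_1\ge\big(\tfrac23\|u\|_2^{3/2}-o_P(1)\big)\sqrt K.$$
Since $\mathcal S_\theta(x_0)$ is supported in $T$, (1) gives
$$\frac G{\rho\sqrt K}\ge\langle\bar v,(u+\bar v)_T\rangle+\frac{\|(u+\bar v)_{T^c}\|_1}{\sqrt K}.$$
By (19), $|\langle\bar v,(u+\bar v)_{T^c}\rangle|\le D\sqrt{K/|T|}\to0$. Using (18) and $\|\bar v\|_2=1$, we arrive at
$$\big(\|u\|_2+\langle\bar v,u\rangle\big)+\big(\tfrac13-\|u\|_2+\tfrac23\|u\|_2^{3/2}\big)\le o_P(1).$$
Both brackets are nonnegative, and the second vanishes only at $\|u\|_2=1$. Thus $\|u\|_2\to1$ and $\langle\bar v,u\rangle\to-1$, so $\|u+\bar v\|_2\to0$ in probability. Since $\rho(u+\bar v)=x^*-\mathcal S_\theta(x_0)$, the proof is complete. ∎

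**Corollary 2.** *Let $x_0$ have exactly $K$ nonzero entries, all of modulus at least the value $\theta$ in (16), with $K$ and $M$ as in Prop. 2. Then*
$$\|x^*-x_0+\theta\operatorname{sign}(x_0)\|_2=o_P(\theta\sqrt K).$$

The error of CoBP is therefore, to first order, a deterministic bias. In particular $\|h\|_\infty^2\ge(1-o_P(1))\theta^2\asymp\frac{\delta L}M\|h\|_2$, so the bound of Prop. 1 is sharp up to its constant.

The ball constraint of [1] is w.h.p. inactive in Prop. 2 when $\|x_0\|_2\le1-2\theta\sqrt K$. It is also inactive in Cor. 2 for unit-norm signals with $\|x_0\|_1\ge c\sqrt K$, because then $\|\mathcal S_\theta(x_0)\|_2^2\le1-\theta\|x_0\|_1$. In both cases the conclusion holds for the constrained program too.

### 5.4 Very Sparse Signals

Cor. 2 holds for Gaussian matrices down to $K=1$. For Bernoulli matrices, the scale $\log\log N$ is a real obstruction.

**Proposition 3.** *Let $\Phi$ be Bernoulli, $1\le K\le\log\log N$ and $KL/M\to0$. Let $x_0$ have exactly $K$ nonzero entries, all of modulus at least the value $\theta$ in (16). Then CoBP has a solution with $\|x^*-x_0\|_2=o_P(\theta)$. In particular, the conclusion of Prop. 2 fails.*

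*Proof.* Let $\sigma=\operatorname{sign}(x_0)$. Call row $i$ *aligned* if $\langle X_i,\sigma\rangle=-K$, which has probability $2^{-K}$. Let $s_*$ be the least slack of an aligned row. Using that row in (2), every feasible $h$ satisfies
$$\|x_0+h\|_1\ge-\langle X_i,x_0+h\rangle\ge\|x_0\|_1-s_*.\tag{20}$$

Put $t=L^{3/4}/M$. Since $2^K\le L^{0.7}$, we have $s_*\le t$ w.h.p. The set $J=\{i:s_i\le2Kt\}$ has expected size $4KL^{3/4}=o(L)$. Given $n$, each index $j$ satisfies $X_{ij}=-1$ for all $i\in J$ with probability $2^{-|J|}$, independently of the others. So w.h.p. some $j$ outside the support of $x_0$ has this property. Set
$$h:=s_*\big((K-1)e_j-\sigma\big).$$

Then $\|h\|_1\le2Kt$, which is $o(\theta)$ and at most $\frac12$. This gives all the lower constraints in (2), and the upper ones for $i\notin J$. For $i\in J$, $\langle X_i,h\rangle=s_*(1-K-\langle X_i,\sigma\rangle)$ equals $s_*\le s_i$ if the row is aligned, and is nonpositive otherwise. Thus $h$ is feasible. Finally, $s_*\le\theta$ gives $\|x_0+h\|_1=\|x_0\|_1-s_*$, which is optimal by (20). ∎

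The solution built here is more accurate than the Gaussian one. Prop. 3 thus shows that the ensembles differ, but it does not explain the direction of the gap seen in the simulations of [1].

## 6. Conclusion

For a fixed signal, the anti-sparsity required by the non-Gaussian analysis of [1] is produced by CoBP itself, without any $\ell_\infty$ constraint. It leads to a first-order description of the estimate as a soft thresholding of the signal. This description is common to Gaussian and bounded symmetric ensembles once the effective sparsity is large compared with $\log\log N$, and that scale cannot be lowered.

Our guarantees are not uniform over signals, and Prop. 2 comes with no convergence rate. The exact location of the transition within the window $K\asymp\log\log N$ remains open, as does universality for low-rank matrices.
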